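# CAUSAL GRAPH PROCESSES: EXACT GRAPH RECOVERY WITHOUT SPARSE LAG MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem of recovering the directed, weighted graph of a Gaussian causal graph process from one trajectory is studied. For a graph with $N$ nodes and degree $d$, the lag matrices of a process of order $M$ can have $d^M$ nonzero entries per row, and existing guarantees then require exponentially many samples in $M$. An estimator is constructed that recovers every edge from $\mathrm{poly}(d,M)\,\beta^{-2}\log(N/\beta)$ samples, where $\beta$ is the smallest edge magnitude. The weights, the filter and the noise covariance are unknown, and the higher lag matrices may be dense. The dependence on $N$ and $\beta$ is optimal for $\beta\ge 1/N$. The estimator uses exhaustive search, and low-degree polynomial methods are shown to need about $d^{M-1}$ samples even to detect that the graph has an edge.

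***Index Terms*—** Graph Signal Processing, Causal Graph Process, Exact Recovery, Sample Complexity, Low-Degree Polynomials

## 1. INTRODUCTION

Many networks have far more nodes than there are time samples with which to study them. The causal graph process (CGP) of Mei and Moura [1, 2] suits this situation, because it builds every lag of an autoregression from one sparse adjacency matrix. One would expect the number of samples needed to find the graph to depend on the sparsity of that matrix. The known guarantees depend on the sparsity of its powers, and in a small-world network these become dense after a few steps.

Counting parameters does not resolve the matter. It suggests a squared Frobenius error of order $Nd\log N/T$ from $T$ samples, which leaves room for order $N$ wrong edges when $T$ is logarithmic. Nor can the nodes be treated separately, since the equation of one node involves about $d^M$ unknown real weights.

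In this paper, we prove that the graph of the full CGP can nevertheless be recovered exactly, on any topology, from a number of samples that is logarithmic in $N$ and polynomial in $d$ and $M$. We also prove that the exponential dependence on $M$ persists for low-degree polynomials, a standard proxy for efficient algorithms. These results address the extension to the full model left as future work in [1], and they indicate what is lost by replacing its nonconvex problem with convex steps.

Section 2 reviews the model and earlier guarantees. Section 3 gives the estimator, and section 4 proves that it works. Section 5 contains the lower bounds, and section 6 concludes.

## 2. RELATION TO PRIOR WORK

### 2.1. Causal Graph Processes

In discrete signal processing on graphs [3], a filter is a polynomial in the adjacency matrix $\mathbf A\in\mathbb R^{N\times N}$. A CGP of order $M$ is the time series

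$$\mathbf x[k]=\mathbf w[k]+\sum_{i=1}^M P_i(\mathbf A,\mathbf c)\,\mathbf x[k-i],\qquad P_i(\mathbf A,\mathbf c)=\sum_{j=0}^i c_{ij}\mathbf A^j. \tag{1}$$

As in [1], all filters are normalized by $c_{10}=0$ and $c_{11}=1$, so $P_1=\mathbf A$. We collect the lag matrices in $\mathbf R(\mathbf A,\mathbf c)=(P_1\ \cdots\ P_M)$ and stack $\mathbf x[k-1],\dots,\mathbf x[k-M]$ in $\mathbf X_{k-1}$. Then (1) reads $\mathbf x[k]=\mathbf w[k]+\mathbf R(\mathbf A,\mathbf c)\mathbf X_{k-1}$.

### 2.2. Existing Guarantees

The analysis in [1] bounds the node-averaged prediction risk when every $P_i$ is linear in $\mathbf A$. The journal version [2] allows general polynomials. It requires $T\gtrsim S_{MN}\log(MN)$, where $S_{MN}$ counts the nonzero entries of all lag matrices, and its authors note that this limits it to graphs whose powers are not dense.

The lasso theory of Basu and Michailidis [4], applied row by row, needs about $d^M\beta^{-2}\log N$ samples, up to factors polynomial in $M$. Bounds based on $\ell_1$ norms [5] are also exponential in $M$ in the worst case, because a unit row of $\mathbf R$ can have $\ell_1$ norm $d^{M/2}$. Logarithmic sample sizes are known for first-order dynamics [6], where no powers appear. A further CGP algorithm is studied empirically in [7]. We know of no earlier exact recovery guarantee for (1) that is polynomial in both $d$ and $M$ and logarithmic in $N$.

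### 2.3. Related Techniques

Our correction step uses the second-order accuracy of regressing residuals on residuals, as in [8]. Our selection step is a tournament of pairwise tests in the manner of Le Cam and Birgé [9]. The idea of following clusters of errors through rounds of noisy repair comes from fault-tolerant decoding [10, 11]. Section 5 uses the low-degree likelihood ratio [12, 13], with a Gaussian calculation of the kind made in [14].

## 3. ESTIMATING THE GRAPH STRUCTURE

The estimator is given the order $M$, a degree bound $d\le N$, a minimum weight $\beta\le1$, and two bounds $L$ and $\kappa\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf B_i$ for row $i$ of $\mathbf B$, and $\|\mathbf c\|_L=\sum_{i,j}|c_{ij}|L^j$.

### 3.1. Batches and Residuals

We cut the trajectory into batches, each preceded by a gap. On a batch of $K$ time samples, we set

$$\langle \mathbf u,\mathbf v\rangle_K=\frac1K\sum_k\mathbf u[k]^\top\mathbf v[k],\qquad \|\mathbf u\|_K^2=\langle\mathbf u,\mathbf u\rangle_K .$$

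The delayed series is $\mathbf u^-[k]=\mathbf u[k-1]$, set to zero at the first time of the batch. Thus $\|\mathbf u^-\|_K\le\|\mathbf u\|_K$. The residual of a matrix $\mathbf B$ and a filter $\mathbf b$ is

$$\mathbf r[k]=\mathbf x[k]-\mathbf R(\mathbf B,\mathbf b)\mathbf X_{k-1}.$$

A *pattern* $S$ is a set of matrix positions with at most $d$ in each row and column. The parents of node $i$ are $\mathrm{pa}(i)=\{j:(i,j)\in S\}$.

### 3.2. Formulation and Algorithm

The constants $C_0,\dots,C_4$ depend only on $\kappa$, and each is chosen large relative to the preceding ones. Set

$$\tau=\frac{\sqrt\beta}{C_3d^4M^4},\qquad \lambda=C_1d^2M^4\tau^2,\qquad J=\lfloor\log_4N\rfloor+1,$$

$$K_u=\Big\lceil \frac{C_4d^2}{\tau^{2}}\Big(M\log 3d+d\log\frac1\tau+\frac{\log N}{4^u}\Big)\Big\rceil,\qquad K_*=\Big\lceil \frac{C_4d^4M^4}{\beta^{2}}\log\frac N\beta\Big\rceil. \tag{2}$$

Each gap has length $M+\lceil C_4M^2\log3d\rceil$.

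Fix a $\tau^2$-net, in the norm $\|\cdot\|_L$, of the filters with $\|\mathbf b\|_L\le\kappa$. It can be taken to have at most $(3\kappa/\tau^2)^{M^2}$ points. For each possible parent set, fix a $\tau$-net of the rows supported on that set with norm at most $\kappa$, having at most $(3\kappa/\tau)^d$ points.

Given a pattern and a filter, we use two operations on a matrix $\mathbf B$.

**Repair.** Among the matrices $\mathbf B'$ in which each row $\mathbf B'_i$ is either $\mathbf B_i$ or a net point for $\mathrm{pa}(i)$, choose one that minimizes

$$\|\mathbf r(\mathbf B')\|_K^2+\lambda\,\#\{i:\mathbf B'_i\ne\mathbf B_i\}. \tag{3}$$

**Correction.** Compute the residual of the current matrix. For every $i$, regress $r_i$ on $(r_j^-)_{j\in\mathrm{pa}(i)}$ by least squares. Add the coefficients to row $i$, and project that row onto the ball of radius $\kappa$.

The algorithm has three steps. The first two are run for every pattern $S$ and every filter $\mathbf b$ in the net, using the same batches for all of them.

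1. Start from $\mathbf B=\mathbf 0$. For $u=J-1,\dots,0$, take a new batch of length $K_u$ and apply a repair and then a correction. We call this round $u$.
2. Apply one more correction on a new batch of length $K_*$. Keep $(\mathbf B,\mathbf b)$ as a *candidate* if $\|\mathbf R(\mathbf B,\mathbf b)\|\le2\kappa$ and $|B_{ij}|\ge\beta/2$ on all of $S$.
3. Take a last batch of length $K_*$. For two candidates, let $U$ be the set of rows on which their matrices $\mathbf R$ differ by at least $\beta/2$ in norm. One candidate *beats* the other if $U\neq\emptyset$ and its value of $\sum_{i\in U}\|r_i\|_K^2$ is no larger. Output any unbeaten candidate as $(\widehat{\mathbf A},\widehat{\mathbf c})$.

A repair removes most large errors but can leave moderate ones. The correction then reduces these, because its bias is quadratic in the prediction error. All but the last $O(\log\log N)$ rounds use batches whose length is bounded independently of $N$, which keeps the total logarithmic.

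## 4. PERFORMANCE GUARANTEES

### 4.1. Assumptions

**(A1)** The noise vectors are independent $\mathcal N(\mathbf 0,\Sigma_{\mathbf w})$, with $\kappa^{-1}\mathbf I\preceq\Sigma_{\mathbf w}\preceq\kappa\mathbf I$.

**(A2)** The parameters are bounded: $\|\mathbf A\|\le L$ and $\|\mathbf c\|_L\le\kappa$, where $L\ge1/\kappa$.

**(A3)** The process is stationary, and $\mathbf h(z)=\mathbf I-\sum_iz^iP_i(\mathbf A,\mathbf c)$ satisfies $\|\mathbf h(z)^{-1}\|\le\kappa$ for $|z|\le1$.

**(A4)** Each row and column of $\mathbf A$ has at most $d$ nonzero entries, all of magnitude at least $\beta$.

Since $c_{11}=1$, (A2) implies $L\le\kappa$. The condition $Q<2$ in [1] implies (A2) and (A3) with $L=1$ and $\kappa=\max\{2,(2-Q)^{-1}\}$. Our assumptions also allow much stronger coupling.

### 4.2. Theoretical Performance

**Theorem 1** (Main result)**.** *There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Suppose that (A1)–(A4) hold, $N\ge2$, and*

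$$T\ \ge\ C_\kappa\,(dM)^{12}\,\beta^{-2}\log(N/\beta).$$

*Then, with probability at least $1-1/N$, the matrices $\widehat{\mathbf A}$ and $\mathbf A$ have the same support, and every row of $\mathbf R(\widehat{\mathbf A},\widehat{\mathbf c})-\mathbf R(\mathbf A,\mathbf c)$ has norm less than $\beta$.*

The second conclusion gives the signs of all edges. It also bounds the excess prediction risk of *every* node by $\kappa^3\beta^2$, and $\beta$ may be replaced by any smaller target accuracy.

A matrix with $\|\mathbf A\|\le L$ and minimum weight $\beta$ has degrees at most $L^2/\beta^2$. Hence $\mathrm{poly}(M/\beta)\log N$ samples suffice with no separate assumption on the topology.

### 4.3. Intermediate Results

From here on, $C$ is a constant that depends only on $\kappa$, not on the choice of $C_1,\dots,C_4$, and may change from line to line. Until the analysis of step 3, we follow the run in which $S$ is the support of $\mathbf A$ and the filter is a net point $\mathbf c^\circ$ with $\|\mathbf c^\circ-\mathbf c\|_L\le\tau^2$.

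Distances between nodes are measured in $S$, ignoring directions. A ball of radius $2M$ has at most $(3d)^{2M}$ nodes. For $\mathbf B$ supported on $S$, row $n$ of $\mathbf R(\mathbf B,\mathbf c^\circ)$ depends only on rows of $\mathbf B$ within distance $M-1$ of $n$. Its nonzero entries belong to nodes within distance $M$ of $n$.

We will use the identity

$$\mathbf B'^j-\mathbf B^j=\sum_{a=0}^{j-1}\mathbf B^a(\mathbf B'-\mathbf B)\mathbf B'^{\,j-1-a}. \tag{4}$$

Suppose $\mathbf B$ is supported on $S$ and every row of $\mathbf B-\mathbf A$ has norm at most $s$, where $\tau^2\le s\le(\kappa M\sqrt d)^{-1}$. The column bound gives $\|\mathbf B-\mathbf A\|\le\sqrt d\,s\le L/M$. So (4) and (A2) give

$$\|\mathbf R(\mathbf A,\mathbf c)-\mathbf R(\mathbf B,\mathbf c^\circ)\|\le CM\sqrt d\,s. \tag{5}$$

A quantity is *fixed in advance* of a batch if it is determined by the true parameters and the data before the preceding gap. A series $\mathbf a$ is *predictable* if $\mathbf a[k]$ is determined by the noise up to time $k-1$. We write $\mathbf{DX}$ for the series $\mathbf D\mathbf X_{k-1}$.

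**Lemma 1.** *Consider a batch of length $K$ and a matrix $\mathbf D$ fixed in advance.*

*(a) For predictable $\mathbf a$ and $\zeta,s>0$,*
$$\Pr\big(\langle\mathbf w,\mathbf a\rangle_K\ge\zeta\|\mathbf a\|_K^2+s\big)\le e^{-2K\zeta s/\kappa}.$$

*(b) Suppose $\|\mathbf D\|\le\varepsilon$, $\operatorname{rank}\mathbf D\le m$, and the nonzero columns of $\mathbf D$ belong to a deterministic set of at most $m(3d)^{2M}$ nodes. Then*
$$\Pr\big(\|\mathbf{DX}\|_K^2>CM\varepsilon^2m\big)\le2e^{-Km}.$$

*(c) If $\|\mathbf D\|\le3\kappa$, then, conditionally on the data before the gap,*
$$\Pr\big(\|\mathbf{DX}\|_K^2<\|\mathbf D\|_F^2/C\big)\le e^{-K\|\mathbf D\|_F^2/(CM)}.$$

*Proof.* Successive conditioning gives $\mathbb E\exp(\theta K\langle\mathbf w,\mathbf a\rangle_K-\theta^2\kappa K\|\mathbf a\|_K^2/2)\le1$. Markov's inequality with $\theta=2\zeta/\kappa$ proves (a).

Write $\mathbf x[k]=\sum_{l\ge0}\Psi_l\mathbf w[k-l]$, where $\sum_l\Psi_lz^l=\mathbf h(z)^{-1}$. For $1\le|z|\le1+1/(CM)$, we have $\|\mathbf h(z)-\mathbf h(z/|z|)\|\le\kappa(|z|^M-1)\le1/(2\kappa)$. Thus $\|\mathbf h(z)^{-1}\|\le2\kappa$ there, and Cauchy's estimate gives $\|\Psi_l\|\le2\kappa e^{-l/(CM)}$.

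Split $\mathbf x=\mathbf x'+\mathbf x''$, where $\mathbf x''$ is generated by the noise before the gap and $\mathbf x'$ by the later noise. By (A1) and (A3), the space-time covariance of $\mathbf x$ has norm at most $\kappa^3$. The same holds for both parts, since they are independent. By the length of the gap, every coordinate of $\mathbf x''$ used in the batch has variance at most $(3d)^{-2M}$.

From the start of the gap onward, $\mathbf x'$ solves (1) from rest. The noise is therefore an invertible linear image of $\mathbf x'$ under a map of norm at most $1+\kappa$. Hence the covariance of $\mathbf x'$ is at least $\mathbf I/C$.

A centered Gaussian vector $\mathbf g$ with covariance $\Sigma\preceq s\mathbf I$ satisfies $\mathbb Ee^{\|\mathbf g\|^2/(4s)}\le e^{\operatorname{tr}\Sigma/(2s)}$. We apply this to two vectors:

- Given $\mathbf D$, the vector $(\mathbf D\mathbf X'_{k-1})_k$ has covariance of norm at most $CM\varepsilon^2$ and rank at most $Km$.
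- The vector $(\mathbf X''_{k-1})_k$, restricted to the given set of nodes, has covariance of norm at most $CM$ and trace at most $KMm$.

Markov's inequality for each proves (b).

For (c), the vector $\mathbf g=(\mathbf D\mathbf X_{k-1})_k$ is conditionally Gaussian. Its covariance satisfies $\Sigma\preceq s\mathbf I$ with $s=CM$, and $\operatorname{tr}\Sigma\ge K\|\mathbf D\|_F^2/C$. Whatever its mean,
$$\mathbb Ee^{-\|\mathbf g\|^2/(2s)}\le\det(\mathbf I+\Sigma/s)^{-1/2}\le e^{-\operatorname{tr}\Sigma/(4s)}.$$
So $\|\mathbf g\|^2\le\operatorname{tr}\Sigma/4$ has probability at most $e^{-\operatorname{tr}\Sigma/(8s)}$. □

We next study the correction. Let $\mathbf B$ be supported on $S$, with rows of norm at most $\kappa$ and residual $\mathbf r$. Put

$$\Delta=\mathbf A-\mathbf B,\qquad\mathbf y=\mathbf r-\mathbf w,\qquad\mathbf z=\mathbf y-\Delta\mathbf w^- .$$

The coefficient of $\mathbf x[k-1]$ in $\mathbf y[k]$ is exactly $\Delta$. So if $\mathbf B$ is fixed in advance, then $\mathbf z[k]$ is determined by the noise up to time $k-2$, except at the first time of the batch.

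For $t>0$, call row $i$ *$t$-clear* if $\|y_n\|_K^2\le t/d$ for all $n\in\{i\}\cup\mathrm{pa}(i)$. Call it *$t$-regular* if, for all $j,j'\in\mathrm{pa}(i)$,

$$\begin{aligned}
|\langle w_j^-,w_{j'}^-\rangle_K-(\Sigma_{\mathbf w})_{jj'}|&\le1/(2\kappa d),\\
|\langle w_i,r_j^-\rangle_K|&\le t\,(1+\|r_j^-\|_K^2)/\sqrt d,\\
|\langle z_i,w_j^-\rangle_K|&\le t\,(1+\|z_i\|_K^2)/\sqrt d .
\end{aligned}\tag{6}$$

**Lemma 2.** *There is a constant $C_0\ge1$ such that, if $t\le1/(C_0d)$ and row $i$ is $t$-clear and $t$-regular, then the corrected row lies within $C_0t$ of $\mathbf A_i$.*

*Proof.* Let $\eta=\sqrt{t/d}$, so that $t\le\eta$. By the first line of (6), the Gram matrix of $(w_j^-)_{j\in\mathrm{pa}(i)}$ has eigenvalues in $[1/(2\kappa),2\kappa]$. Since $\|\Delta_i\|\le2\kappa$, both $\|z_i\|_K$ and $\|r_j^-\|_K$ are at most $C$. The last two left-hand sides in (6) are therefore at most $Ct/\sqrt d$. It follows that

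$$\frac{\|\Delta_i\|^2}{2\kappa}\le\|\Delta_i\mathbf w^-\|_K^2=\langle y_i-z_i,\Delta_i\mathbf w^-\rangle_K\le C(\eta+t)\|\Delta_i\|.$$

Thus $\|\Delta_i\|\le C\eta$, and hence $\|z_i\|_K\le C\eta$. For each parent $j$,

$$\langle r_i-\Delta_i\mathbf r^-,r_j^-\rangle_K=\langle w_i,r_j^-\rangle_K+\langle z_i,w_j^-\rangle_K+\langle z_i,y_j^-\rangle_K-\langle\Delta_i\mathbf y^-,r_j^-\rangle_K .$$

The last two terms are at most $C\sqrt d\,\eta^2$ in magnitude, so the whole expression is at most $Ct/\sqrt d$ in magnitude.

The Gram matrix of $(r_j^-)_{j\in\mathrm{pa}(i)}$ has smallest eigenvalue at least $((2\kappa)^{-1/2}-\sqrt t)^2\ge1/C$. By the normal equations, the regression coefficients lie within $Ct$ of $\Delta_i$. The projection cannot increase the distance to $\mathbf A_i$. □

**Lemma 3.** *Let $\mathbf B$ be fixed in advance, let $t\le1/d$ and $K\ge4\kappa^2d$, and let $V$ be a fixed nonempty set of rows. The probability that at least $|V|/20$ rows of $V$ are not $t$-regular is at most*
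$$4(3d^2)^{|V|}\exp\big(-Kt^2|V|/(Cd^2)\big).$$

*Proof.* On this event, one line of (6) fails for all rows in a set $F\subseteq V$ with $|F|\ge|V|/60$. For each line, there are at most $(3d^2)^{|V|}$ choices of $F$, of the offending parents, and of the signs of the deviations. Fix these choices and add the violated inequalities over $F$.

For the second line, we get $\langle\mathbf w,\mathbf a\rangle_K\ge(t/\sqrt d)(|F|+\|\mathbf a\|_K^2)$ with $\mathbf a$ predictable. For the third line, we shift time by one step and use that a node is a parent of at most $d$ rows. This gives $\langle\mathbf w,\mathbf a\rangle_K\ge(t/\sqrt d)(|F|+\|\mathbf a\|_K^2/d)$, again with $\mathbf a$ predictable. By Lemma 1(a), each event has probability at most $\exp(-2Kt^2|F|/(\kappa d^2))$.

For the first line, we get a matrix $\mathbf Z=\sum_{i\in F}\pm\mathbf e_{j(i)}\mathbf e_{j'(i)}^\top$ with $\|\mathbf Z\|\le d$ and $\|\mathbf Z\|_F^2\le d|F|$. The sum of $\mathbf w[k]^\top\mathbf Z\mathbf w[k]$ over $K-1$ times exceeds its mean by at least $s=K|F|/(4\kappa d)$. The Hanson–Wright inequality [15] bounds the probability of this by

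$$2\exp\Big(-\frac1C\min\Big\{\frac{s^2}{K\|\mathbf Z\|_F^2},\frac{s}{\|\mathbf Z\|}\Big\}\Big)\le2\exp\Big(-\frac{K|F|}{Cd^3}\Big).$$

This suffices because $t\le1/d$. □

Call a row of an iterate *wrong* if it is more than $\tau$ from the corresponding row of $\mathbf A$. Call two nodes *linked* if they are within distance $2M$. Connected sets and components below refer to this relation.

**Lemma 4.** *Consider a round with batch length $K$. Let $E$ and $E'$ be the sets of wrong rows at its start and end, let $G$ be the set of rows changed by the repair, and let $W=E\cup G\cup E'$. For every fixed nonempty set $V$, the following holds outside an event of probability at most*

$$\exp\Big(|V|\Big(Cd\log\frac1\tau-\frac{K\tau^2}{Cd^2}\Big)\Big). \tag{7}$$

*If $V$ is a union of components of $W$, then*

$$|E'\cap V|\le\tfrac1{10}|V|\qquad\text{and}\qquad|E\cap V|\ge\tfrac25|V|. \tag{8}$$

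*Proof.* Let $\mathbf B$ be the matrix at the start of the round. Form $\mathbf B^\circ$ by replacing each wrong row with a net point within $\tau$ of the true row. This matrix is fixed in advance. Let $\mathbf y^\circ=\mathbf r(\mathbf B^\circ)-\mathbf w$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $(\mathbf B^\circ)^a\mathbf e_i$ and $\mathbf e_j$, for $i\in V$, $0\le a<M$ and $j\in\mathrm{pa}(i)$. Its rank is at most $(M+d)|V|$, and it is supported within distance $M$ of $V$.

For any $\mathbf B'$ that is feasible in (3), let $\mathbf B^V$ agree with $\mathbf B'$ on the rows in $V$ and with $\mathbf B^\circ$ elsewhere. These matrices form a list, fixed in advance, with at most $\exp(Cd|V|\log(1/\tau))$ members. For each, put $\mathbf q=\mathbf r(\mathbf B^V)-\mathbf r(\mathbf B^\circ)$. This series is predictable, and (4) shows that $\Pi\mathbf q=\mathbf q$.

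Set $t=\tau/C_0$. Outside an event of probability (7), the following hold for the whole list:

- (i) $\|\Pi\mathbf y^\circ\|_K^2\le\lambda|V|/100$, by (5), Lemma 1(b) and the choice of $C_1$.
- (ii) $-2\langle\mathbf q,\mathbf w\rangle_K\le\|\mathbf q\|_K^2/4+\lambda|V|/100$, by Lemma 1(a).
- (iii) Fewer than $|V|/20$ rows of $V$ fail to be $t$-regular for $\mathbf B^V$, by Lemma 3.

Now let $\mathbf B'$ be the minimizer of (3), and suppose $V$ is a union of components of $W$. Let $\mathbf B''$ agree with $\mathbf B^\circ$ on $V$ and with $\mathbf B'$ elsewhere. It is feasible in (3).

Outside $W$, the matrices $\mathbf B'$ and $\mathbf B^\circ$ agree. If $n$ is within distance $M$ of $V$, then $r_n$ does not depend on the rows in $W\setminus V$. For such $n$,
$$r_n(\mathbf B')=r_n(\mathbf B^V),\qquad r_n(\mathbf B'')=r_n(\mathbf B^\circ).$$
For all other $n$, the residual $r_n$ does not depend on the rows in $V$. Comparing $\mathbf B'$ with $\mathbf B''$ in (3) therefore gives

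$$\|\mathbf r(\mathbf B^V)\|_K^2-\|\mathbf r(\mathbf B^\circ)\|_K^2+\lambda|G\cap V|\le\lambda|E\cap V| .$$

The difference of squares equals $\|\mathbf q\|_K^2+2\langle\mathbf q,\mathbf w\rangle_K+2\langle\mathbf q,\Pi\mathbf y^\circ\rangle_K$. Its last term is at least $-\|\mathbf q\|_K^2/4-4\|\Pi\mathbf y^\circ\|_K^2$. By (i) and (ii),

$$\tfrac12\|\mathbf q\|_K^2+\lambda|G\cap V|\le\lambda|E\cap V|+\tfrac1{20}\lambda|V|. \tag{9}$$

On $V$ and its parents, the prediction error of $\mathbf B'$ is $\mathbf y=\mathbf y^\circ+\mathbf q$. By (i) and (9), the sum of $\|y_n\|_K^2$ over these nodes is at most $5\lambda|V|$. A node with $\|y_n\|_K^2>t/d$ prevents at most $d+1\le2d$ rows from being clear. So at most $10d^2\lambda|V|/t$ rows of $V$ are not $t$-clear. By the choice of $C_3$, this number is at most $|V|/20$.

A row of $V$ is regular for $\mathbf B'$ exactly when it is regular for $\mathbf B^V$. By (iii) and Lemma 2, we obtain $|E'\cap V|\le|V|/10$. Finally, (9) gives

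$$|V|\le|E\cap V|+|G\cap V|+|E'\cap V|\le2|E\cap V|+\tfrac3{20}|V|,$$

which proves the second inequality in (8). □

### 4.4. Proof of Theorem 1

Since $\log(1/\tau)$ is at most a constant times $dM/\beta$, the batches in (2) and their gaps have total length at most $C_\kappa d^{12}M^9\beta^{-2}\log(N/\beta)$. They therefore fit in the trajectory.

**Step 1 leaves no wrong row.** Call a set $V$ *clustered* if it lies in a connected set of size at most $5|V|$. A connected set of size at most $5v$ can be traced by a walk of $10v$ steps, with pauses allowed. So the number of clustered sets of size $v$ is at most
$$N(3d)^{20Mv}2^{5v}\le N\exp(CMv\log3d).$$

By (2), (7) and the choice of $C_4$, the probability that the conclusion of Lemma 4 fails in round $u$ for some clustered set of size at least $4^u$ is at most

$$\sum_{v\ge4^u}N\exp\big(-v(1+5\cdot4^{-u}\log N)\big)\le N^{-4}.$$

With probability at least $1-N^{-3}$, there is no such failure in any round. We work on this event.

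Suppose row $i$ is wrong at the end of the last round, $u=0$. We trace this error backward in time. Put $Z_0=\{i\}$. Given a set $Z_u$ of rows that are wrong at the end of round $u$, let $V_u$ be the union of the components of that round's set $W$ that meet $Z_u$. Let $Z_{u+1}$ be the set of rows in $V_u$ that were wrong at the start of round $u$.

We claim that, for every $u<J$,

$$|Z_{u+1}|\ge\tfrac25|V_u|\ge4|Z_u|. \tag{10}$$

Assume this for all smaller indices. Then $|V_u|\ge|Z_u|\ge4^u$. The set $V_0\cup\dots\cup V_u$ is connected, because $V_0$ is connected and each component of $V_{a+1}$ meets $V_a$. Its size is at most

$$|V_u|+\tfrac52\sum_{a=1}^u|Z_a|\le|V_u|+\tfrac{10}3|Z_u|\le5|V_u|.$$

So $V_u$ is clustered, and (8) gives (10). It follows that $|Z_J|\ge4^J>N$, which is impossible. Hence all rows are within $\tau$ of the truth after step 1.

**Step 2 produces an accurate candidate.** Let $t=\beta/(C_2dM^2)$. Apply (5) and Lemma 1(b) to each row, and Lemma 3 to each singleton. With probability at least $1-N^{-3}$, every row is $t$-regular and
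$$\|y_n\|_K^2\le CdM^3\tau^2\le t/d\quad\text{for all }n.$$
By Lemma 2, all corrected rows are within $C_0t$ of the truth. By (5), the resulting error $\mathbf D^*$ in $\mathbf R$ satisfies

$$\|\mathbf D^*\|\le\frac{C\beta}{C_2M}\le\frac\beta4 . \tag{11}$$

This pair is therefore kept. Call it the *reference candidate*. It has the correct support.

**Step 3 selects correctly.** All candidates are fixed in advance of the last batch. Define the excess loss of a candidate on row $n$ as

$$\|r_n\|_K^2-\|w_n\|_K^2=\|y_n\|_K^2+2\langle y_n,w_n\rangle_K .$$

By (11) and Lemma 1(a,b), with probability at least $1-N^{-3}$ the reference candidate has excess loss at most $C\beta^2/C_2$ on every row.

Take another candidate whose comparison set $U$ with the reference is nonempty. Let $\mathbf D$ be its error in $\mathbf R$, restricted to the rows in $U$. Then $\|\mathbf D\|\le3\kappa$, and (11) gives $\|\mathbf D\|_F^2\ge\beta^2|U|/16$. Apply Lemma 1(c), and Lemma 1(a) with $\zeta=1/4$. The total excess loss of this candidate on $U$ is at least $\beta^2|U|/C$, except with conditional probability at most

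$$2\exp\big(-K_*\beta^2|U|/(CM)\big).$$

For $C_2$ large, this loss is strictly greater than that of the reference.

The set $U$ contains every row on which the two patterns differ, because candidates have weights of magnitude at least $\beta/2$. At most $(N+1)^{(d+1)m}(3\kappa/\tau^2)^{M^2}$ candidates differ from the true pattern on $m$ rows. Those under consideration have $|U|\ge\max\{m,1\}$. By (2), a sum over $m\ge0$ bounds the total failure probability by $N^{-3}$.

Thus, with probability at least $1-4N^{-3}\ge1-1/N$, the reference is unbeaten and beats every candidate with $U\ne\emptyset$. The output must have $U=\emptyset$. It then has the correct support, and every row of its error in $\mathbf R$ has norm less than $\beta/2+\beta/4$. □

## 5. LIMITS ON PERFORMANCE

### 5.1. Number of Samples

A standard argument shows that the factor $\beta^{-2}\log N$ is necessary. Let $\beta\le\min\{1,L\}$, take $\Sigma_{\mathbf w}=\mathbf I$, and set all higher lags to zero. Each of the graphs $\mathbf A=\beta\mathbf e_1\mathbf e_j^\top$, for $2\le j\le N$, satisfies our assumptions. The law of its trajectory has Kullback–Leibler divergence at most $T\beta^2/2$ from white noise. By Fano's inequality, identifying $j$ with probability $1/2$ requires

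$$T\ge\beta^{-2}\log\big((N-1)/4\big).$$

### 5.2. Computation

Any method that recovers the graph can decide whether it is empty. We show that low-degree polynomials cannot do so until $T$ is exponential in $M$.

**Theorem 2.** *Fix $\delta\in(0,1/2)$ and let $N$ be sufficiently large. Let $d\ge2$ be a power of two, and let $M\ge3$ satisfy $d^{M+1}\le N^{1/2-\delta}$. There are a filter and a distribution over pairs $(\mathbf A,\Sigma_{\mathbf w})$ with the following properties.*

*Every pair has $\mathbf A\ne\mathbf 0$ and satisfies (A1)–(A4) with $\kappa=100$, $L=1/100$ and $\beta=1/(100\sqrt d)$. Let $\mathbb P$ be the resulting law of $T$ consecutive samples, and let $\mathbb Q$ be their law when $\mathbf A=\mathbf 0$ and $\Sigma_{\mathbf w}=\mathbf I$. If*

$$pT\le\frac{\delta^2}{32}\,d^{M-1}\log^2N,$$

*then every polynomial $f$ of degree at most $p$ in the samples satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le2N^{-\delta/4}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

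Degree $p=O(\log N)$ is the usual proxy for polynomial time [12, 13]. At this degree the bound is of order $d^{M-1}\log N$, which matches the row-wise lasso up to factors polynomial in $d$ and $M$.

For example, take $d=2$ and $M=\lfloor\frac13\log_2N\rfloor$. Theorem 1 recovers the graph from $O(\log^{13}N)$ samples, while polynomials of logarithmic degree fail to detect it from $N^{1/3}$ samples.

*Proof.* We combine a filter that cancels all correlations at short lags with a graph that spreads the remaining correlations thinly.

**The filter.** Let $\alpha=1/10$ and

$$a(z)=1+\alpha^2z+\alpha z^{M-1}+\alpha z^M .$$

This polynomial comes from the Levinson–Durbin recursion with the first $M-2$ reflection coefficients set to zero. Consider the stable scalar autoregression with polynomial $a$ and noise variance $\sigma^2=(1-\alpha^2)^2$. Its autocovariance $\gamma$ is determined by the Yule–Walker equations [16],

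$$\gamma(l)+\alpha^2\gamma(l-1)+\alpha\gamma(l-M+1)+\alpha\gamma(l-M)=\sigma^2\mathbf 1_{\{l=0\}},\qquad l\ge0 .$$

Substitution for $0\le l\le M$ verifies that

$$\gamma(0)=1,\quad\gamma(1)=\dots=\gamma(M-2)=0,\quad\gamma(M-1)=-\alpha,\quad\gamma(M)=-\alpha(1-\alpha^2).$$

Since $\alpha^2+2\alpha<1/e$, induction gives $|\gamma(l)|\le e^{-|l|/M}$. The spectral density $\sigma^2/|a|^2$ is within $0.6$ of $1$ on the unit circle. Parseval's identity then gives $\sum_{l\ne0}\gamma(l)^2\le1$.

**The graph.** Let $\ell=M^2\log_2d$, and let $n$ be the least integer with $d^{n-M}\ge20M$. Then $n\le4M$. Let $\mathbf H$ be an orthogonal $d\times d$ Hadamard matrix. On words of length $n$ over $d$ letters, define the orthogonal matrix

$$\mathbf F\mathbf e_{(b_1,\dots,b_n)}=\sum_bH_{b,b_1}\mathbf e_{(b_2,\dots,b_n,b)} .$$

Arrange $\ell$ copies of the set of words in a cycle. Let $\mathbf U$ map copy $s$ to copy $s+1$ by $\mathbf F\mathbf S_s$, where the $\mathbf S_s$ are independent diagonal matrices of random signs. Then $\mathbf U$ is orthogonal, with $d$ nonzero entries $\pm d^{-1/2}$ in each row and column.

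For $l\le n$, two nodes are joined by at most one walk of length $l$. The nonzero entries of $\mathbf U^l$ are then $\pm d^{-l/2}$.

For $n<l\le\ell$, cut the product before its last $n$ layers, and condition on all signs except those at the cut. Each entry in a nonzero block of $\mathbf U^l$ is a sum of independent signs whose squared coefficients total $d^{-n}$. By Hoeffding's inequality, its square exceeds $d^{1-M}$ with probability at most $2e^{-10Md}$. There are at most $\ell^2d^{2n}<\frac12e^{10Md}$ such entries in all.

We can therefore fix the signs so that $(\mathbf U^l)_{ij}^2\le d^{1-M}$ whenever $M-1\le l\le\ell$. For all $i,j$, this gives

$$\sum_{l\ne0}\gamma(l)^2(\mathbf U^l)_{ij}^2\le d^{1-M}+Me^{-2\ell/M}\le2d^{1-M}. \tag{12}$$

The graph has $n_0=\ell d^n\le20M\ell d^{M+1}$ nodes, so $n_0^2/N\le N^{-\delta}$ for large $N$.

**The process.** Place this graph on a uniformly random ordered set of $n_0$ nodes. On these nodes, take $\mathbf A=-\alpha^2\mathbf U$ and independent noises of variance $\sigma^2$. Leave the other nodes isolated, with independent unit noise. Choose $c_{M-1,M-1}$ and $c_{MM}$ so that $P_{M-1}=-\alpha\mathbf U^{M-1}$ and $P_M=-\alpha\mathbf U^M$, and set the other free coefficients to zero.

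Then $\|\mathbf c\|_L=\alpha^2+2\alpha=0.21$, and (A1)–(A4) hold. On the planted nodes, $\mathbf h(z)=a(z\mathbf U)$, and the orthogonality of $\mathbf U$ gives

$$\mathbb E\,\mathbf x[k+l]\mathbf x[k]^\top=\gamma(l)\mathbf U^l .$$

Given the placement, the $NT$ observations thus have covariance $\mathbf I+\mathbf E$, where $\|\mathbf E\|\le0.6$ and $\mathbf E$ is supported on the planted nodes. By (12), its restriction to any node set $Y$ satisfies

$$\|\mathbf E_Y\|_F^2\le\Phi_Y:=2Td^{1-M}|Y|^2. \tag{13}$$

**The likelihood ratio.** Let $\Lambda_{\mathbf E}$ be the density of $\mathcal N(\mathbf 0,\mathbf I+\mathbf E)$ relative to $\mathbb Q$. Take two independent placements, giving $\mathbf E$ and $\mathbf E'$, and let $Y$ be their set of common nodes. For $0\le t\le1$, Gaussian integration gives

$$\mathbb E_{\mathbb Q}\Lambda_{t\mathbf E}\Lambda_{\mathbf E'}=\det(\mathbf I-t\mathbf{EE}')^{-1/2}=\exp\Big(\sum_{m\ge1}\frac{t^m}{2m}\operatorname{tr}\big[(\mathbf{EE}')^m\big]\Big)=:\sum_{m\ge0}\xi_mt^m .$$

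The Ornstein–Uhlenbeck operator with correlation $\sqrt t$ sends $\Lambda_{\mathbf E}$ to $\Lambda_{t\mathbf E}$. So $\xi_m$ is the inner product of the Hermite components of degree $2m$ of $\Lambda_{\mathbf E}$ and $\Lambda_{\mathbf E'}$. The odd components vanish.

The traces involve only $\mathbf E_Y$ and $\mathbf E'_Y$. By (13), they satisfy $|\operatorname{tr}[(\mathbf{EE}')^m]|\le2^{1-m}\Phi_Y$. Hence $\sum_m|\xi_m|t^m\le e^{t\Phi_Y}$. Choosing $t=\min\{1,p/\Phi_Y\}$ yields

$$\sum_{m\le p}|\xi_m|\le t^{-p}e^{t\Phi_Y}\le e^{2\sqrt{p\Phi_Y}}\le N^{\delta|Y|/2},$$

where the last step uses the bound on $pT$.

Since $\mathbb E\binom{|Y|}{j}\le(n_0^2/N)^j/j!$, we have $\mathbb E\,N^{\delta|Y|/2}\le\exp(N^{-\delta/2})$. The projection of $d\mathbb P/d\mathbb Q-1$ onto polynomials of degree at most $p$ therefore has squared norm at most $2N^{-\delta/2}$ in $L^2(\mathbb Q)$. The Cauchy–Schwarz inequality completes the proof. □

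## 6. CONCLUSION

We showed that sparsity of the graph alone suffices to recover every edge of a full CGP from logarithmically many samples, however dense its lag matrices become. We also constructed well-conditioned processes on which low-degree polynomials need almost as many samples as the lasso, which ignores the polynomial structure.

Our estimator takes exponential time, and Theorem 2 is a lower bound for low-degree polynomials rather than for all efficient algorithms. We did not optimize the powers of $d$ and $M$ in Theorem 1. It remains to find their best values, and to determine for which filters the statistical rate can be reached efficiently.

## 7. REFERENCES

[1] J. Mei and J. M. F. Moura, "Signal processing on graphs: Performance of graph structure estimation," in *Proc. IEEE ICASSP*, 2016.

[2] J. Mei and J. M. F. Moura, "Signal processing on graphs: Causal modeling of unstructured data," *IEEE Transactions on Signal Processing*, vol. 65, no. 8, pp. 2077–2092, 2017.

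[3] A. Sandryhaila and J. M. F. Moura, "Discrete signal processing on graphs," *IEEE Transactions on Signal Processing*, vol. 61, no. 7, pp. 1644–1656, 2013.

[4] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *The Annals of Statistics*, vol. 43, no. 4, pp. 1535–1567, 2015.

[5] F. Han, H. Lu, and H. Liu, "A direct estimation of high dimensional stationary vector autoregressions," *Journal of Machine Learning Research*, vol. 16, pp. 3115–3150, 2015.

[6] J. Bento, M. Ibrahimi, and A. Montanari, "Learning networks of stochastic differential equations," in *Advances in Neural Information Processing Systems*, 2010.

[7] T. Griveau-Billion and B. Calderhead, "Efficient structure learning with automatic sparsity selection for causal graph processes," arXiv:1906.04479, 2019.

[8] P. M. Robinson, "Root-N-consistent semiparametric regression," *Econometrica*, vol. 56, no. 4, pp. 931–954, 1988.

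[9] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Annales de l'IHP Probabilités et Statistiques*, vol. 42, no. 3, pp. 273–325, 2006.

[10] D. Gottesman, "Fault-tolerant quantum computation with constant overhead," *Quantum Information and Computation*, vol. 14, 2014.

[11] O. Fawzi, A. Grospellier, and A. Leverrier, "Constant overhead quantum fault-tolerance with quantum expander codes," in *Proc. IEEE FOCS*, 2018.

[12] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[13] A. S. Wein, "Computational complexity of statistics: New insights from low-degree polynomials," arXiv:2506.10748, 2025.

[14] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," in *Proc. ITCS*, 2020.

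[15] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.

[16] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, 2nd ed., Springer, 1991.
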